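# NATURAL ACTOR-CRITIC FOR ZERO-SUM MARKOV GAMES WITH ADDITIVE DEPENDENCE ON ACTIONS AND HORIZON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study decentralized natural actor-critic for tabular two-player zero-sum Markov games in the model of Alacaoglu et al. (2022). States are drawn from the steady state of the current policies, and each state has stationary probability at least $\rho$. Let $n$ be the total number of actions and $H=(1-\gamma)^{-1}$. For fixed $\rho$, we find an $\epsilon$-Nash equilibrium with $\tilde{\mathcal O}((n+H)H^2\epsilon^{-2})$ samples, and we prove a matching lower bound. Without an assumed lower bound on the policies, the earlier guarantee was $\tilde{\mathcal O}(n^6H^{15}\epsilon^{-4})$. Our complexity is also below the $\Omega(nH^3\epsilon^{-2})$ samples that every method needs when it is given a generative model instead. For general $\rho$, our upper and lower bounds differ by at most $\min\{H,1/\rho\}^6$ and logarithms. On a single trajectory with mixing time $t_{\rm mix}\le H$, the method needs $\tilde{\mathcal O}(n\,t_{\rm mix}H^2\epsilon^{-2})$ steps for fixed $\rho$, which is again optimal.

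## 1 INTRODUCTION

Two-player zero-sum Markov games (Shapley, 1953; Littman, 1994) are the basic model of competitive reinforcement learning. Natural policy gradient (Kakade, 2001) and natural actor-critic (NAC) suit this model because each player can update its policy without seeing the opponent's actions.

Alacaoglu et al. (2022) analyzed a two-stage NAC in which the players follow an agreed schedule, called an *etiquette*, and sample from the steady state of their policies. They proved an $\tilde{\mathcal O}(\epsilon^{-4})$ complexity when all states have stationary probability bounded from below. They obtained $\tilde{\mathcal O}(\epsilon^{-2})$ by also bounding all action probabilities from below, which keeps the iterates away from pure strategies. The two bounds scale as $H^{15}$ and $H^{12}$.

A natural target is $nH^3\epsilon^{-2}$ samples per state, the lower bound for a generative model (Zhang et al., 2023). We show that the complexity under steady-state sampling is smaller. Changing the action at one state shifts the stationary distribution. Given a value estimate, this shift reveals the advantage of the action with a variance that does not depend on $H$. One value estimate serves all actions, so the costs of actions and horizon add.

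**Contributions.** Let $\kappa=\min\{H,1/\rho\}$ and
$$\mathcal N^\star=\frac{(\kappa n+H)H^2}{\rho\,\epsilon^2}.$$

- We give a model-free, decentralized NAC that uses $\tilde{\mathcal O}(\kappa^6\mathcal N^\star)$ samples and needs no lower bound on the policies. Its guarantee holds with high probability at every initial state.
- We show that every algorithm, even a centralized one, needs $\Omega(\mathcal N^\star)$ samples. Once either $\rho$ or $\gamma$ is fixed, our method is therefore minimax optimal in the remaining parameters, up to logarithms.
- We extend the method to a single trajectory, with a matching lower bound for fixed $\rho$.

We do not determine the optimal power of $\kappa$ when $H$ and $1/\rho$ both grow. In that regime, centralized model-based learning can be cheaper than our method if the action sets are small.

## 1.1 RELATED WORKS

**Policy gradient methods.** Agarwal et al. (2021) established global convergence rates for natural policy gradient. Lan (2023) obtained $\tilde{\mathcal O}(\epsilon^{-2})$ complexity by treating the bias and variance of the critic separately. Hamza & Chen (2026) reach this rate with a single loop under weak assumptions, and Barua & Khodadadian (2026) give nearly minimax bounds under generative access. These results concern a single agent.

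**Decentralized methods for zero-sum Markov games.** Early finite-sample results include Daskalakis et al. (2020), Wei et al. (2021) and Zhao et al. (2021). Chen et al. (2023) obtain $\tilde{\mathcal O}(\epsilon^{-2})$ up to a smoothing bias, and Chen et al. (2024) obtain $\tilde{\mathcal O}(\epsilon^{-8})$ without it. Zhang (2026) improves the last-iterate result of Cai et al. (2023) to $\tilde{\mathcal O}(\epsilon^{-4})$. Last-iterate results control the policies played during learning, whereas we control an output policy. The closest work is Alacaoglu et al. (2022). We take from it the model, the etiquette, and the use of fresh value estimates to reduce bias.

| | Assumption and sampling | Complexity, up to logarithms |
|---|---|---|
| Zhang (2026) | Hitting times at most $t_{\rm hit}$; trajectory | $n^4t_{\rm hit}H^9\epsilon^{-4}$ |
| Alacaoglu et al. (2022, Thm. 3.3) | Assumption 1$^\dagger$; steady state | $\lvert S\rvert^4n^6H^{15}\rho^{-2}\epsilon^{-4}$ |
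| Alacaoglu et al. (2022, Thm. 3.2) | Also action probabilities at least $\underline\pi$ | $\lvert S\rvert^3nH^{12}\rho^{-6}\underline\pi^{-4}\epsilon^{-2}$ |
| Theorem 3.1 | Assumption 1; steady state | $\sigma\kappa^5(\sigma n+H)H^2\rho^{-1}\epsilon^{-2}$ |
| Theorem 3.2 | Assumption 1 and mixing; trajectory | $\sigma^2\kappa^5n\,t_{\rm mix}H^2\rho^{-1}\epsilon^{-2}$ |
| Theorem 3.3 (lower bound) | Assumption 1; steady state | $(\kappa n+H)H^2\rho^{-1}\epsilon^{-2}$ |

Table 1: Here $\sigma\le\min\{|S|,\kappa\}$ is defined in Section 2. $^\dagger$Stated there for the iterates only. Proposition 3.4 treats that form.

**Generative models.** Zhang et al. (2023) give a centralized $\tilde{\mathcal O}(|S||A||B|H^3\epsilon^{-2})$ bound, using a smooth planning oracle, and an $\tilde\Omega(|S|nH^3\epsilon^{-2})$ lower bound. Li et al. (2022) attain the optimal $|S|nH^4\epsilon^{-2}$ for time-inhomogeneous games of finite horizon $H$. Wang et al. (2023) identified the scaling $t_{\rm mix}H^2$ for mixing single-agent problems.

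**Techniques.** Our outer loop is the policy iteration of Hoffman & Karp (1966); see also Perolat et al. (2015). Murthy et al. (2023) bound the rate of average-reward policy iteration through the smallest stationary probability. Sidford et al. (2018) enforce monotonicity by accepting only certified improvements. We use statewise regret as in Even-Dar et al. (2009) and solve matrix games as in Freund & Schapire (1999). Our critic adapts the average-reward difference formula (Cao, 2007) and regenerative estimators (Marbach & Tsitsiklis, 2001) to discounted values and independent samples.

## 2 PRELIMINARIES

**Notation.** The game has finite state and action sets $S,A,B$, rewards $r(s,a,b)\in[-1,1]$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Put $n=|A|+|B|$ and $H=(1-\gamma)^{-1}$. The min player uses a stationary policy $x$ and the max player a stationary policy $y$. We identify an action with the policy that always plays it.

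A pair $\pi=(x,y)$ induces a transition matrix $P_\pi$, a reward vector $r_\pi$ and the value $V^\pi=(I-\gamma P_\pi)^{-1}r_\pi$. We work with $v^\pi=V^\pi/H\in[-1,1]^S$. For $u\in\mathbb R^S$, define
$$M[u](s,a,b)=r(s,a,b)+H\Big(\gamma\sum_{s'}P(s'|s,a,b)u(s')-u(s)\Big).$$
This is affine in $u$, and $M[v^\pi]$ is the advantage function of $\pi$. A policy in place of an action denotes averaging over that action. We write $M_\pi[u](s)=M[u](s,x,y)$, so that $M_\pi[v^\pi]=0$. Inequalities between vectors are entrywise.

**Nash equilibrium.** Let $\operatorname{val}$ denote the minimax value of a matrix game. By Shapley (1953), the game has a value $V^\star=Hv^\star$, and $\operatorname{val}M[v^\star](s,\cdot,\cdot)=0$ for all $s$. Define
$$\operatorname{Gap}(x,s)=\max_yV^{x,y}(s)-V^\star(s).$$
Alacaoglu et al. (2022) bound the expectation of this gap for a uniformly drawn $s$. We bound its maximum over $s$.

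**Assumption 1.** *There is a known $\rho>0$ such that every pair $\pi$ has a unique stationary distribution $\mu^\pi$, and $\mu^\pi(s)\ge\rho$ for all $s$.*

We call the horizon *long* if $H\ge1/\rho$ and *short* otherwise. Put $\kappa=\min\{H,1/\rho\}$. Put $\sigma=|S|$ for a long horizon and $\sigma=1$ for a short one. Since $|S|\le1/\rho$, we have $\sigma\le\kappa$.

**Interaction procedure.** To draw a sample, the players choose a pair $\pi=(x,y)$. Using fresh randomness, the environment generates
$$s\sim\mu^\pi,\qquad a\sim x(\cdot|s),\qquad b\sim y(\cdot|s),\qquad s'\sim P(\cdot|s,a,b).$$
Both players see $s$, $s'$ and $r(s,a,b)$. Each sees only its own action. The players agree on a schedule beforehand and do not communicate afterwards.

**Softmax update rule.** For a distribution $q$ and a vector $g$, let $\mathcal P(q,g)(i)\propto q(i)e^{-g(i)}$. On policies, $\mathcal P$ acts state by state.

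**Markovian sampling.** In the trajectory model, each sample starts from the next state of the preceding one. For that model we also assume a known integer $t_{\rm mix}$ such that
$$\|P_\pi^{t_{\rm mix}}(s,\cdot)-\mu^\pi\|_{\rm TV}\le\tfrac14\quad\text{for all }\pi,s.\tag{1}$$

## 3 CYCLE NAC ALGORITHM

**Our approach.** Algorithm 1 alternates between learning a response and solving matrix games. Both stages use the same critic. `Value` runs TD(0) with step size one, which gives a noisy estimate of $v^\pi$ with very small bias. `Probe` turns it into an estimate of $M_{\pi'}[v^\pi]$.

For accuracy $\epsilon\in(0,H]$ and failure probability $p\in(0,1)$, put $\bar\epsilon=\epsilon/H$ and
$$
\begin{gathered}
\delta=\frac{\bar\epsilon}{12\kappa},\quad \iota=\ln\frac{40\kappa}{\delta},\quad \ell=\Big\lceil\frac\iota\rho\Big\rceil,\quad N=\Big\lceil\frac{\iota H}\rho\Big\rceil,\quad D=4\iota\kappa,\\
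K=\Big\lceil2\sigma\kappa\ln\frac{4|S|}{\bar\epsilon}\Big\rceil,\quad \Lambda=\ln\frac{6(K+1)|S|n}{p},\quad T=\Big\lceil\frac{50D^2\Lambda}{\delta^2}\Big\rceil,\quad \eta=\frac1D\sqrt{\frac{2\Lambda}T}.
\end{gathered}\tag{2}
$$

---
**Algorithm 1** Cycle NAC

Let $x^0$ be uniform. For $k=0,\dots,K$, perform steps 1–3. Return $x_{\rm out}=x^K$.

1. **Stage 1.** Let $\bar y_1$ be uniform. For $t=1,\dots,T$:
   - Set $\pi=(x^k,\bar y_t)$ and $\hat v=\texttt{Value}(\pi)$.
   - For each $b$, set $\hat\nu_t(\cdot,b)=\texttt{Probe}(\pi,\hat v,(x^k,b))$.
   - Set $\bar y_{t+1}=\mathcal P(\bar y_t,-\eta\hat\nu_t)$.
2. **Stage 2.** Let $x_1,y_1$ be uniform. For $t=1,\dots,T$:
   - The max player draws $j$ uniformly from $\{1,\dots,T\}$. Set $\pi=(x^k,\bar y_j)$ and $\hat v=\texttt{Value}(\pi)$.
   - For each $a$, set $\hat\theta^x_t(\cdot,a)=\texttt{Probe}(\pi,\hat v,(a,y_t))$.
   - For each $b$, set $\hat\theta^y_t(\cdot,b)=\texttt{Probe}(\pi,\hat v,(x_t,b))$.
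   - Set $x_{t+1}=\mathcal P(x_t,\eta\hat\theta_t^x)$ and $y_{t+1}=\mathcal P(y_t,-\eta\hat\theta^y_t)$.
3. **Acceptance.** Let $\tilde x^k=\frac1T\sum_{t\le T}x_t$ and $\hat m_k(s)=\frac1T\sum_{t\le T}\langle x_t(\cdot|s),\hat\theta^x_t(s,\cdot)\rangle$. Set $x^{k+1}(\cdot|s)=\tilde x^k(\cdot|s)$ if $\hat m_k(s)\le-3\kappa\delta$, and $x^{k+1}(\cdot|s)=x^k(\cdot|s)$ otherwise.

---
**Algorithm 2** $\hat v=\texttt{Value}(\pi)$

Start from $\hat v=0$. Repeat $N$ times: draw $(s,r,s')$ under $\pi$ and set $\hat v(s)\leftarrow(1-\gamma)r+\gamma\hat v(s')$.

---
**Algorithm 3** $Z=\texttt{Probe}(\pi,\hat v,\pi')$

- *Long horizon.* For each $s$, let $\pi^s$ follow $\pi'$ at $s$ and $\pi$ elsewhere. Draw $\ell$ samples $(s_i,r_i,s_i')$ under $\pi^s$. Let $\tau$ be the first index with $s_\tau=s$, or $\ell$ if there is none. Set $Z(s)=\sum_{i\le\tau}(r_i-\hat v(s_i))$.
- *Short horizon.* Draw $\ell$ samples under $\pi'$. For each $s$, set $Z(s)=r_i+H(\gamma\hat v(s_i')-\hat v(s))$ for the first $i$ with $s_i=s$, or $Z(s)=0$ if there is none.

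---

**Stage 1.** The max player runs natural policy gradient against $x^k$ and stores its $T$ iterates. They define
$$\bar v_k=\frac1T\sum_{t\le T}v^{x^k,\bar y_t},$$
which is never computed.

**Stage 2.** The players solve the matrix games $M[\bar v_k](s,\cdot,\cdot)$. They access these games by redrawing $j$ at every step. Each player's updates use only its own choices and the observed states and rewards. A player may go through its actions in a private order.

## 3.1 MAIN RESULT

**Theorem 3.1.** *(Steady-state sampling) Let Assumption 1 hold. With probability at least $1-p$, Algorithm 1 satisfies $\max_s\operatorname{Gap}(x_{\rm out},s)\le\epsilon$. The number of samples is*
$$\tilde{\mathcal O}\left(\frac{\sigma\kappa^5(\sigma n+H)H^2}{\rho\,\epsilon^2}\right)\le\tilde{\mathcal O}(\kappa^6\mathcal N^\star).$$

A second run with the roles exchanged gives a pair with duality gap at most $2\epsilon$ at every state. Taking $p=\bar\epsilon/2$ gives $\mathbb E\max_s\operatorname{Gap}(x_{\rm out},s)\le2\epsilon$.

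The bound is at most $\tilde{\mathcal O}(|S|^2nH^3\rho^{-6}\epsilon^{-2})$, and also at most $\tilde{\mathcal O}(|S|^2nH^8\rho^{-1}\epsilon^{-2})$. It thus improves both theorems of Alacaoglu et al. (2022) without increasing any exponent.

**Theorem 3.2.** *(Single trajectory) Let Assumption 1 and (1) hold. With the critic of Appendix C, the same guarantee holds on one trajectory of length*
$$\tilde{\mathcal O}\left(\frac{\sigma^2\kappa^5\,n\,t_{\rm mix}H^2}{\rho\,\epsilon^2}\right).$$

**Theorem 3.3.** *(Lower bounds) There is a universal $c>0$ with the following property. Let $|A|\ge2$, $\gamma\ge4/5$, $\rho\le1/4$ and $\epsilon\le H/2000$. Consider an algorithm that knows $r$, controls both players, sees both actions and uses at most $\mathcal N$ samples. Suppose that*
$$\mathbb E\Big[\frac1{|S|}\sum_s\operatorname{Gap}(x_{\rm out},s)\Big]\le\epsilon$$
*for every game with at most three states that satisfies Assumption 1.*

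*(a) Under steady-state sampling, $\mathcal N\ge c\,\mathcal N^\star$.*

*(b) With a single trajectory or a generative model, $\mathcal N\ge c\,n\,t_{\rm mix}H^2\epsilon^{-2}$ for each integer $t_{\rm mix}\in[3,H]$. This holds even if the guarantee is required only for games satisfying (1).*

With $t_{\rm mix}=\lfloor H\rfloor$, part (b) shows that a generative model requires $\Omega(nH^3\epsilon^{-2})$ samples even under Assumption 1. Hence Theorem 3.1 cannot be obtained by simulating a generative-model algorithm.

Alacaoglu et al. (2022) impose Assumption 1 only along the iterates. Under their uniform initial distribution we can do the same, and the complexity remains below both of theirs.

**Proposition 3.4.** *Suppose Assumption 1 holds only for the pairs that Algorithm 1 executes. Replace $\delta$ by $\bar\epsilon/(12\sigma\kappa)$ in (2). Then $|S|^{-1}\sum_s\operatorname{Gap}(x_{\rm out},s)\le\epsilon$ with probability at least $1-p$, and the sample bound of Theorem 3.1 grows by a factor $\sigma^2$.*

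## 3.2 CONVERGENCE ANALYSIS

**Proof sketch.** We first show that the critic has range $\tilde{\mathcal O}(\kappa)$ and negligible bias. Regret bounds then control both stages. Finally, we show that $\tilde{\mathcal O}(\sigma\kappa)$ outer iterations suffice. Complete proofs are in the appendices.

**Lemma 3.5.** *(Steady-state identity) Let $\pi^s$ agree with $\pi$ outside the state $s$, and put $\mu=\mu^{\pi^s}$. Then*
$$M_{\pi^s}[v^\pi](s)=\frac{\langle\mu,\,r_{\pi^s}-v^\pi\rangle}{\mu(s)}.$$

> **Insight 1.** *A temporal difference can have size $H$. The identity expresses the same advantage as an expected sum of terms of size at most $2$, collected until $s$ is drawn. That takes at most $1/\rho$ samples on average, however slowly the chain moves.*

**Lemma 3.6.** *(Critic) Let $\hat v\in[-1,1]^S$ be random and let $Z=\texttt{Probe}(\pi,\hat v,\pi')$ use fresh samples. Then $\|Z\|_\infty\le D$ and*
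$$\|\mathbb EZ-M_{\pi'}[v^\pi]\|_\infty\le2\kappa\big(e^{-\iota}+\|\mathbb E\hat v-v^\pi\|_\infty\big).\tag{3}$$
*For $\hat v=\texttt{Value}(\pi)$, the right side is at most $\delta/10$.*

> **Insight 2.** *Only the bias of $\hat v$ appears in (3), and the regret analysis allows errors to be correlated across actions. All actions can therefore share one call to `Value`. An actor step costs $\tilde{\mathcal O}((H+\sigma n)/\rho)$ samples.*

**Lemma 3.7.** *(Bounds for both stages) With probability at least $1-p$, for all $k\le K$ and all $s,b$,*
$$M[\bar v_k](s,x^k,b)\le\delta,\tag{4}$$
$$M[\bar v_k](s,\tilde x^k,b)\le\hat m_k(s)+2\delta,\tag{5}$$
$$\hat m_k(s)\le\operatorname{val}M[\bar v_k](s,\cdot,\cdot)+2\delta.\tag{6}$$

Let $w_k=\max_yv^{x^k,y}$. Define the certified progress by $h_k(s)=\max\{0,-\hat m_k(s)-3\kappa\delta\}$.

**Lemma 3.8.** *(Monotone improvement) On the event of Lemma 3.7,*
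$$0\le w_k-\bar v_k\le\delta\qquad\text{and}\qquad w_{k+1}\le w_k-h_k/\kappa.$$

> **Insight 3.** *Standard error propagation loses a factor $H$ in the rate of progress and another in the effect of evaluation errors. Stationarity replaces both by $\kappa$.*

## REFERENCES

- A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.
- A. Alacaoglu, L. Viano, N. He, V. Cevher. A natural actor-critic framework for zero-sum Markov games. *ICML*, 2022. Theorem numbers and bounds refer to the version titled *Sample-efficient actor-critic algorithms with an etiquette for zero-sum Markov games*.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- A. Barua, S. Khodadadian. Nearly minimax-optimal sample complexity of natural policy gradient with a matching information-theoretic lower bound. arXiv:2611.28628, 2026.
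- Y. Cai, H. Luo, C.-Y. Wei, W. Zheng. Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback. *NeurIPS*, 2023.
- X.-R. Cao. *Stochastic Learning and Optimization*. Springer, 2007.
- N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge, 2006.
- Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, A. Wierman. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. *NeurIPS*, 2023.
- Z. Chen, K. Zhang, E. Mazumdar, A. Ozdaglar, A. Wierman. Decentralized best-response-based learning in two-player zero-sum stochastic games. arXiv:2409.01447, 2024.
- C. Daskalakis, D. Foster, N. Golowich. Independent policy gradient methods for competitive reinforcement learning. *NeurIPS*, 2020.
- E. Even-Dar, S. Kakade, Y. Mansour. Online Markov decision processes. *Math. Oper. Res.*, 2009.
- Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. *Games Econ. Behav.*, 1999.
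- I. Hamza, Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
- A. Hoffman, R. Karp. On nonterminating stochastic games. *Management Science*, 1966.
- S. Kakade. A natural policy gradient. *NeurIPS*, 2001.
- G. Lan. Policy mirror descent for reinforcement learning. *Math. Program.*, 2023.
- D. Levin, Y. Peres. *Markov Chains and Mixing Times*. AMS, 2017.
- G. Li, Y. Chi, Y. Wei, Y. Chen. Minimax-optimal multi-agent RL in Markov games with a generative model. *NeurIPS*, 2022.
- M. Littman. Markov games as a framework for multi-agent reinforcement learning. *ICML*, 1994.
- P. Marbach, J. Tsitsiklis. Simulation-based optimization of Markov reward processes. *IEEE Trans. Autom. Control*, 2001.
- Y. Murthy, M. Moharrami, R. Srikant. Performance bounds for policy-based average reward reinforcement learning algorithms. arXiv:2302.01450, 2023.
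- J. Perolat, B. Scherrer, B. Piot, O. Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. *ICML*, 2015.
- L. Shapley. Stochastic games. *PNAS*, 1953.
- A. Sidford, M. Wang, X. Wu, L. Yang, Y. Ye. Near-optimal time and sample complexities for solving discounted Markov decision process with a generative model. arXiv:1806.01492, 2018.
- S. Wang, J. Blanchet, P. Glynn. Optimal sample complexity of stable discounted Markov decision processes. arXiv:2302.07477, 2023.
- C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Last-iterate convergence of decentralized optimistic gradient descent/ascent in infinite-horizon competitive Markov games. *COLT*, 2021.
- K. Zhang, S. Kakade, T. Başar, L. Yang. Model-based multi-agent RL in zero-sum Markov games with near-optimal sample complexity. *JMLR*, 2023.
- Y. Zhang. Fast last-iterate convergence in zero-sum Markov games with bandit feedback. arXiv:2610.05968, 2026.
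- Y. Zhao, Y. Tian, J. Lee, S. Du. Provably efficient policy gradient methods for two-player zero-sum Markov games. arXiv:2102.08903, 2021.

## A BASIC RESULTS

Define
$$(Lu)(s,a,b)=\gamma H\Big(\sum_{s'}P(s'|s,a,b)u(s')-u(s)\Big),$$
$$L_\pi=\gamma H(P_\pi-I),\qquad R_\pi=(1-\gamma)\sum_{i\ge0}\gamma^iP_\pi^i.$$
The matrix $R_\pi$ is stochastic, and $v^\pi=R_\pi r_\pi$. Since $1+\gamma H=H$, we have $M[u]=r+Lu-u$ and $R_\pi=(I-L_\pi)^{-1}$. For every $u$, this gives the usual performance difference formula
$$v^\pi-u=R_\pi M_\pi[u].\tag{7}$$
Stationarity gives
$$\langle\mu^\pi,L_\pi u\rangle=0.\tag{8}$$

We use two standard facts about the decision process obtained by fixing $x$. It has a stationary best response that is optimal at all states. Its value $w=\max_yv^{x,y}$ satisfies $\max_bM[w](s,x,b)=0$.

**Lemma A.1.** *If $h\ge0$, then $R_\pi h\ge h/\kappa$.*

*Proof.* It suffices to show $R_\pi(s,s)\ge1/\kappa$. The term $i=0$ gives $R_\pi(s,s)\ge1/H$. Stopping the chain at its first visit to $s$ gives $R_\pi(s',s)\le R_\pi(s,s)$ for all $s'$. Therefore
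$$\rho\le\mu^\pi(s)=\sum_{s'}\mu^\pi(s')R_\pi(s',s)\le R_\pi(s,s).\qquad\square$$

**Lemma A.2.** *Let $d=u-v^\star$ and $\Delta=\max_sd(s)$. Then $\operatorname{val}M[u](s,\cdot,\cdot)\le\gamma H\Delta-Hd(s)$.*

*Proof.* Every entry of $M[u](s,\cdot,\cdot)-M[v^\star](s,\cdot,\cdot)$ is at most the right side, and $\operatorname{val}M[v^\star](s,\cdot,\cdot)=0$. $\square$

**Lemma A.3.** *Let $d<n$ be a positive integer and $(\mathcal F_t)$ a filtration. Let $\hat g_t\in[-D,D]^d$ be $\mathcal F_t$-measurable and $g_t\in\mathbb R^d$ be $\mathcal F_{t-1}$-measurable, with*
$$\|\mathbb E[\hat g_t|\mathcal F_{t-1}]-g_t\|_\infty\le\delta/5.$$
*Let $q_1$ be uniform and $q_{t+1}=\mathcal P(q_t,-\eta\hat g_t)$. With probability at least $1-2ne^{-\Lambda}$,*
$$\max_i\frac1T\sum_{t\le T}\big(g_t(i)-\langle q_t,g_t\rangle\big)\le\delta,\qquad\Big|\frac1T\sum_{t\le T}\langle q_t,\hat g_t-g_t\rangle\Big|\le\delta.$$

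*Proof.* The exponential weights bound (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2), rescaled to $[-D,D]$, states that for every sequence $(\hat g_t)$,
$$\max_i\sum_{t\le T}\big(\hat g_t(i)-\langle q_t,\hat g_t\rangle\big)\le\frac{\ln d}\eta+\frac{\eta D^2T}2.$$
Since $\ln d\le\Lambda$, the right side is at most $D\sqrt{2\Lambda T}\le\delta T/5$.

For adapted $X_t\in[-D,D]$, the Azuma–Hoeffding inequality gives
$$\Pr\Big(\Big|\sum_{t\le T}\big(X_t-\mathbb E[X_t|\mathcal F_{t-1}]\big)\Big|>\frac{\delta T}5\Big)\le2e^{-\delta^2T/(50D^2)}\le2e^{-\Lambda}.$$
Apply it to the $d$ coordinates of $\hat g_t$ and to $\langle q_t,\hat g_t\rangle$. After adding the bias, each of these $d+1\le n$ averages is within $2\delta/5$ of its counterpart with $g_t$. Both claims follow. $\square$

## B PROOFS FOR CYCLE NAC

### B.1 THE CRITIC

*Proof of Lemma 3.5.* By (8), $\langle\mu,M_{\pi^s}[v^\pi]\rangle=\langle\mu,r_{\pi^s}-v^\pi\rangle$. For $s'\ne s$ we have $M_{\pi^s}[v^\pi](s')=M_\pi[v^\pi](s')=0$. The left side therefore equals $\mu(s)M_{\pi^s}[v^\pi](s)$. $\square$

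*Proof of Lemma 3.6.* Fix $s$ and put $m=M_{\pi'}[v^\pi](s)$. Let $\mu$ be the stationary distribution of the pair sampled for $Z(s)$. Put $\chi=1-(1-\mu(s))^\ell\in[1-e^{-\iota},1]$.

For a long horizon, $|Z(s)|\le2\ell\le D$. For $i\le\ell$, the event $\{\tau\ge i\}$ has probability $(1-\mu(s))^{i-1}$. This event, the $i$th sample and $\hat v$ are mutually independent. Summing over $i$ and using Lemma 3.5,
$$\mathbb EZ(s)=\frac{\chi}{\mu(s)}\langle\mu,r_{\pi^s}-\mathbb E\hat v\rangle=\chi\Big(m+\frac{\langle\mu,v^\pi-\mathbb E\hat v\rangle}{\mu(s)}\Big).$$
Here $1/\mu(s)\le\kappa$, and Lemma 3.5 gives $|m|\le2\kappa$. This proves (3).

For a short horizon, $|Z(s)|$ and $|m|$ are at most $1+\gamma H+H=2\kappa\le D$. Also $\mathbb EZ(s)=\chi M_{\pi'}[\mathbb E\hat v](s)$. The map $u\mapsto M[u]$ is $2H$-Lipschitz in the sup norm, which proves (3).

Finally, each update of `Value` is a convex combination, so its iterates $\hat v_i$ stay in $[-1,1]^S$. The bias $d_i=\mathbb E\hat v_i-v^\pi$ satisfies
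$$d_{i+1}(s)=(1-\mu^\pi(s))\,d_i(s)+\gamma\mu^\pi(s)(P_\pi d_i)(s).$$
Thus $\|d_N\|_\infty\le(1-\rho/H)^N\le e^{-\iota}$. The right side of (3) is then at most $4\kappa e^{-\iota}=\delta/10$. $\square$

### B.2 THE TWO STAGES

*Proof of Lemma 3.7.* We use only that the estimates are bounded by $D$ and have conditional bias at most $\delta/5$. Fix $k$ and $s$. Within a stage, let $\mathcal F_{t-1}$ be the history before its $t$th iteration.

In Stage 1, apply Lemma A.3 with $\hat g_t=\hat\nu_t(s,\cdot)$ and $g_t(b)=M[v^{x^k,\bar y_t}](s,x^k,b)$. The Bellman equation gives $\langle\bar y_t(\cdot|s),g_t\rangle=0$. Since $M$ is affine, the average of $g_t(b)$ is $M[\bar v_k](s,x^k,b)$. This proves (4).

In Stage 2, write $G=M[\bar v_k](s,\cdot,\cdot)$. Averaging over $j$ shows that the conditional means of $\hat\theta^x_t(s,a)$ and $\hat\theta^y_t(s,b)$ are within $\delta/5$ of $G(a,y_t)$ and $G(x_t,b)$, respectively. Put $m=\frac1T\sum_tG(x_t,y_t)$ and $\tilde y=\frac1T\sum_ty_t$. Lemma A.3, applied to $\hat\theta_t^y(s,\cdot)$ and to $-\hat\theta^x_t(s,\cdot)$, gives
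$$\max_bG(\tilde x^k,b)\le m+\delta,\qquad m\le\min_aG(a,\tilde y)+\delta,\qquad|\hat m_k(s)-m|\le\delta.$$
Since $\min_aG(a,\tilde y)\le\operatorname{val}G$, these imply (5) and (6).

There are $3|S|(K+1)$ applications of Lemma A.3. The total failure probability is at most $6(K+1)|S|ne^{-\Lambda}=p$. $\square$

### B.3 THE OUTER LOOP

*Proof of Lemma 3.8.* Let $\pi$ consist of $x^k$ and a best response, and put $u=w_k-\bar v_k$. Since $\bar v_k$ averages values attained against $x^k$, we have $u\ge0$. By (7) and (4),
$$(I-L_\pi)u=M_\pi[\bar v_k]\le\delta.$$
Applying $R_\pi$ gives $u\le\delta$, which is the first claim. Since $u\ge0$, the same inequality gives $-L_\pi u\le\delta$.

Fix $(s,a,b)$. Let $\mu$ be the stationary distribution of the pair that plays $(a,b)$ at $s$ and follows $\pi$ elsewhere. By (8),
$$\mu(s)(Lu)(s,a,b)=-\sum_{s'\ne s}\mu(s')(L_\pi u)(s')\le\delta.$$
Hence $Lu\le\delta/\rho$. Also $Lu\le H\delta$, because $0\le u\le\delta$. Consequently,
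$$M[w_k]=M[\bar v_k]+Lu-u\le M[\bar v_k]+\kappa\delta.$$

At a state where the update is accepted, (5) now gives, for all $b$,
$$M[w_k](s,x^{k+1},b)\le\hat m_k(s)+3\kappa\delta=-h_k(s).$$
At any other state, $h_k(s)=0$ and $M[w_k](s,x^{k+1},b)=M[w_k](s,x^k,b)\le0$.

Let $\pi^+$ consist of $x^{k+1}$ and a best response. By (7) and Lemma A.1,
$$w_{k+1}-w_k=R_{\pi^+}M_{\pi^+}[w_k]\le-R_{\pi^+}h_k\le-h_k/\kappa.\qquad\square$$

*Proof of Theorem 3.1.* Work on the event of Lemma 3.7. Put
$$e_k=w_k-v^\star\in[0,2]^S,\qquad d_k=\bar v_k-v^\star,\qquad\Delta_k=\max_sd_k(s).$$
By Lemma 3.8, $e_k$ is entrywise nonincreasing in $k$, and $e_k-\delta\le d_k\le e_k$. By (6) and Lemma A.2,
$$h_k(s)\ge Hd_k(s)-\gamma H\Delta_k-5\kappa\delta.\tag{9}$$
We must show $\|e_K\|_\infty\le\bar\epsilon$.

*Long horizon.* Evaluating (9) at a maximizer of $d_k$ gives
$$\|h_k\|_1\ge\Delta_k-5\kappa\delta\ge\|e_k\|_\infty-6\kappa\delta=\|e_k\|_\infty-\bar\epsilon/2.\tag{10}$$
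Suppose $\|e_K\|_\infty>\bar\epsilon$. Then $\|e_k\|_\infty>\bar\epsilon$ for every $k\le K$. Lemma 3.8 and (10) yield
$$\|e_{k+1}\|_1\le\|e_k\|_1-\frac{\|e_k\|_\infty}{2\kappa}\le\Big(1-\frac1{2|S|\kappa}\Big)\|e_k\|_1.$$
Thus $\|e_K\|_1\le2|S|e^{-K/(2|S|\kappa)}\le\bar\epsilon/2$, a contradiction.

*Short horizon.* Here $\kappa=H$. Lemma 3.8 and (9) give
$$e_{k+1}(s)\le e_k(s)-d_k(s)+\gamma\Delta_k+5\delta\le\gamma\|e_k\|_\infty+6\delta.$$
Hence $\|e_K\|_\infty\le2\gamma^K+6H\delta\le\bar\epsilon$.

*Sample count.* `Value` uses $N$ samples and `Probe` uses $\sigma\ell$. The total is
$$(K+1)\,T\,\big(2N+\sigma\ell(|A|+2|B|)\big).$$
Substituting $K=\tilde{\mathcal O}(\sigma\kappa)$, $T=\tilde{\mathcal O}(\kappa^4H^2\epsilon^{-2})$, $N=\tilde{\mathcal O}(H/\rho)$ and $\ell=\tilde{\mathcal O}(1/\rho)$ gives the stated bound. $\square$

*Proof of Proposition 3.4.* Lemmas 3.6 and 3.7 use Assumption 1 only for executed pairs. The first claim of Lemma 3.8 and inequalities (9)–(10) need no further use of it. For a short horizon, the rest of the proof uses only $R_\pi(s,s)\ge1/H$ and $Lu\le H\delta$. Neither requires the assumption, so that case is unchanged.

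For a long horizon, (4), (5) and the acceptance rule give $M[\bar v_k](s,x^{k+1},b)\le\delta-h_k(s)$. For $k<K$, apply (7) and Lemma A.1 to the Stage 1 pairs of iteration $k+1$, which are executed. Averaging over these pairs gives
$$\bar v_{k+1}\le\bar v_k+\delta-h_k/\kappa.$$
Let $f_k=|S|^{-1}\sum_sd_k(s)$, so that $f_k\le\Delta_k$. The first inequality in (10) gives
$$f_{k+1}\le\Big(1-\frac1{|S|\kappa}\Big)f_k+6\delta.$$
With the new $\delta$, we obtain $f_K\le2e^{-K/(|S|\kappa)}+6|S|\kappa\delta\le5\bar\epsilon/8$. The mean of $e_K$ is at most $f_K+\delta\le\bar\epsilon$. Up to logarithms, the new $\delta$ changes only $T$, by a factor $\sigma^2$. $\square$

## C MARKOVIAN SAMPLING

Put $\zeta=\delta/(50D\ell)$, which is at most $\rho$, and $W=t_{\rm mix}\lceil\log_2(1/\zeta)\rceil$. Under (1), the total variation distance to stationarity after $i\,t_{\rm mix}$ steps is at most $2^{-i}$ (Levin & Peres, 2017, Section 4.5). After $W$ steps it is thus at most $\zeta$. We change the critic as follows.

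- In `Probe`, run the required pair for $W$ steps before recording each sample.
- In `Value`, run $\pi$ at times $0,\dots,(\ell+1)W$. Let $i_s$ be the time of the first visit to $s$. If $i_s\le\ell W$, set
$$\hat v(s)=(1-\gamma)\sum_{i<W}\gamma^ir_{i_s+i}+\gamma^Wr_{i_s+W}.$$
Otherwise set $\hat v(s)=0$.

*Proof of Theorem 3.2.* Condition on the history before a call to `Value`. We have $\hat v\in[-1,1]^S$. Inspecting the times $W,2W,\dots,\ell W$ gives
$$\Pr(i_s>\ell W)\le(1-\rho+\zeta)^\ell\le e^{-\iota}+\ell\zeta.$$
Given $i_s\le\ell W$, the strong Markov property shows that $\hat v(s)$ has mean
$$v^\pi(s)+\gamma^W\big(P_\pi^W(r_\pi-v^\pi)\big)(s).$$
We have $\langle\mu^\pi,r_\pi-v^\pi\rangle=0$ by (8), and $\|r_\pi-v^\pi\|_\infty\le2$. The last term above is therefore at most $4\zeta$ in absolute value. It follows that $\|\mathbb E\hat v-v^\pi\|_\infty\le e^{-\iota}+(\ell+4)\zeta$.

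Each $Z(s)$ depends on $\hat v$ and on one block of $\ell$ recorded samples. Given the history before that block, couple its samples one at a time with independent steady-state samples. The coupling fails with probability at most $\ell\zeta$. Since $|Z(s)|\le D$, the mean of $Z(s)$ changes by at most $2D\ell\zeta$. By (3), its bias is at most
$$4\kappa e^{-\iota}+2\kappa(\ell+4)\zeta+2D\ell\zeta\le\frac\delta{10}+5D\ell\zeta=\frac\delta5.$$

The arguments of Appendices B.2 and B.3 now apply unchanged. Each actor step takes $\mathcal O(\sigma n\ell W)$ transitions, and there are $2(K+1)T$ actor steps. $\square$

## D PROOF OF THE LOWER BOUNDS

Put $\theta=1000\bar\epsilon\le1/2$. In all games below, actions matter only at state $0$. For a policy $x$, let $\xi=x(1|0)$. Call $|S|^{-1}\sum_s\operatorname{Gap}(x,s)/H$ the *loss* of $x$.

Call two games *opposed* if every policy has loss at least $\theta\xi/250$ in one and at least $\theta(1-\xi)/250$ in the other. The output of the algorithm then has $\mathbb E\xi\le1/4$ in the first game and $\mathbb E\xi\ge3/4$ in the second. The laws of the interaction, including the algorithm's random seed, are at total variation distance at least $1/2$. By Pinsker's inequality, in either direction,
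$$\mathrm{KL}\ge1/2.\tag{11}$$
We bound this divergence from above by the chain rule and the inequality $\mathrm{KL}(P\|Q)\le\sum_i(P_i-Q_i)^2/Q_i$.

### D.1 THE ACTION TERM

**Construction.** The states are $0,+,-$, with rewards $0,1,-1$. Put $\alpha=\rho/(1-\rho)$. With probability $1-\lambda$ the state stays put. Otherwise it is redrawn as follows:

- From $0$, it goes to $\pm$ with probability $(1\pm\phi(a,b))/2$, where $|\phi(a,b)|\le\theta$.
- From $+$ or $-$, it goes to $0$ with probability $\alpha$, and to each of $\pm$ with probability $(1-\alpha)/2$.

Let $\bar\phi$ be the mean of $\phi$ under a policy pair. The chain is irreducible, with
$$\mu(0)=\rho,\qquad\mu(\pm)=\frac{1-\rho\pm\rho\bar\phi}2\ge\frac14.$$
So Assumption 1 holds. Put $z=\gamma H\lambda$. Solving $v=r_\pi+L_\pi v$ gives
$$v(0)=\frac z{1+z}\cdot\frac{\bar\phi}{1+z/(1+z\alpha)},\qquad v(\pm)=\frac{z\alpha}{1+z\alpha}\,v(0)\pm\frac1{1+z}.$$
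All three values increase with $\bar\phi$. The slope of $v(0)$ is at least $1/8$ if $z=1$, and also if $z\ge1$ and $\rho=1/4$. In these cases, the loss of $x$ is at least $(\max_b\phi(x,b)-\operatorname{val}\phi)/24$.

We define a base game and alternatives, always with $\phi(1,b)=0$.

- If $|A|\ge|B|$, the base game has $\phi(a,b)=\theta$ for $a\ne1$. Alternative $j\in A\setminus\{1\}$ flips the sign on $E_j=\{j\}\times B$.
- If $|B|>|A|$, the base game has $\phi(a,b)=-\theta$ for $a\ne1$. Alternative $j\in B$ flips the sign on $E_j=(A\setminus\{1\})\times\{j\}$.

In the first case, $\max_b\phi(x,b)-\operatorname{val}\phi$ equals $\theta(1-\xi)$ in the base game and is at least $\theta\xi$ in each alternative. In the second case, it equals $\theta\xi$ in the base game and $\theta(1-\xi)$ in each alternative. Every alternative is thus opposed to the base game.

There are at least $n/4$ alternatives, and the sets $E_j$ are disjoint. A transition from state $0$ with $(a,b)\in E_j$ contributes at most $8\lambda\theta^2$ to the divergence from the base game to alternative $j$. Other transitions contribute nothing. We average over alternatives as in Auer et al. (2002).

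**Steady-state sampling.** Take $\lambda=(1-\gamma)/\gamma$, so that $z=1$. Suppose the sampled pair plays $E_j$ at state $0$ with probability $\omega_j$. The two stationary distributions then differ by $\rho\theta\omega_j$ at each of $\pm$. The divergence of one sample is at most
$$8\rho^2\theta^2\omega_j^2+8\rho\lambda\theta^2\omega_j\le24\rho\theta^2\omega_j/\kappa,$$
where we used $\rho+\lambda\le3/\kappa$. Since $\sum_j\omega_j\le1$, some alternative has total divergence at most $96\mathcal N\rho\theta^2/(\kappa n)$. By (11),
$$\mathcal N\ge\frac{\kappa n}{192\rho\theta^2}.\tag{12}$$

**Trajectory or generative model.** Use the construction with $\rho=1/4$, which also satisfies Assumption 1 for every smaller $\rho$. Take $\lambda=3/t_{\rm mix}\le1$, so that $z\ge3\gamma\ge1$.

Every transition row puts mass at least $\lambda/4$ on each of $\pm$. The distance to stationarity after $t_{\rm mix}$ steps is therefore at most $(1-\lambda/2)^{t_{\rm mix}}\le e^{-3/2}<1/4$. So (1) holds.

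Start all trajectories from the same state. In both sampling models, only transitions contribute to the divergence. Some alternative thus has total divergence at most $32\mathcal N\lambda\theta^2/n$. By (11), $\mathcal N\ge n\,t_{\rm mix}/(192\theta^2)$. This proves Theorem 3.3(b).

### D.2 THE HORIZON TERM

The states are $0$ and $1$. Put $\alpha=3\rho$ and $\lambda=(1-\gamma)/\gamma\le1/4$. The two games differ in a speed $z\in\{1-\theta,1+\theta\}$. Let $i(1)=1$ and $i(a)=2$ for $a\ne1$.

- At state $0$, action $a$ gives reward $(1+i(a)+\alpha)/4$ and moves to state $1$ with probability $\lambda z\,i(a)$.
- At state $1$, the reward is $0$, and the chain moves to state $0$ with probability $\lambda z\alpha$.

Otherwise the state stays put. Write $\bar\imath=2-\xi$ for the mean of $i(a)$. Then $\mu(0)=\alpha/(\bar\imath+\alpha)\ge\rho$ and $\mu(1)\ge1/2$. Assumption 1 holds, and the stationary distribution does not depend on $z$.

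The Bellman equation gives $v(1)=z\alpha d$ and $v(0)=(1+z\alpha)d$, where
$$d=\frac{1+\bar\imath+\alpha}{4(1+z(\bar\imath+\alpha))},\qquad\frac{\partial d}{\partial\bar\imath}=\frac{1-z}{4(1+z(\bar\imath+\alpha))^2}.$$
The derivative has absolute value at least $\theta/121$ and opposite signs in the two games. The loss is at least $\theta(1-\xi)/242$ for $z=1-\theta$, and at least $\theta\xi/242$ for $z=1+\theta$. The games are therefore opposed.

Let $q=i(a)$ at state $0$ and $q=\alpha$ at state $1$. Since $\lambda q(1-\theta)\in[\lambda q/2,\,1/2]$, the divergence of one transition from the faster game to the slower one is at most
$$\frac{(2\lambda q\theta)^2}{\lambda q/4}=16\lambda q\theta^2.$$
Under every policy, $\mathbb Eq=\mu(0)\bar\imath+\mu(1)\alpha=2\mu(1)\alpha\le6\rho$. The total divergence is at most $96\mathcal N\lambda\rho\theta^2$. By (11) and $\gamma\ge4/5$,
$$\mathcal N\ge\frac{H}{240\rho\theta^2}.\tag{13}$$

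Averaging (12) and (13) and substituting $\theta=1000\epsilon/H$ proves Theorem 3.3(a). $\square$
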